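# The Opinion-Leadership Model on Undirected Networks: Convergence for Same-Sign Opinions within a Factor of Two, and Chaotic Examples with Mixed Signs

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the opinion-leadership model of Alutto, Zino, Johansson and Fontan, the stubbornness of each agent grows with the strength of its opinion, at rate $\alpha$, and decays with its misalignment, at rate $\beta$. Their convergence condition for the coupled system requires $\alpha/\beta$ to be large. We construct a Lyapunov function that needs no condition on the rates. On every undirected network and for all $\alpha,\beta>0$, the dynamics converges to a unique equilibrium if the initial opinions have a common sign and either lie within a factor of two of each other or take only two values. For arbitrary opinions of a common sign, we obtain convergence on undirected networks outside an explicit window of time scales. Neither undirectedness nor the common sign can be dropped. On directed cycles the unique equilibrium can be unstable. With mixed signs, for every $\alpha,\beta>0$, there are undirected four-agent networks with a stable limit cycle, and others with a chaotic invariant set.

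## 1. Introduction

A group whose leaders are selected by its own discussion contains a feedback loop. Conviction earns standing, standing makes a person harder to persuade, and the resulting disagreement erodes standing again. The most basic question about such a loop is whether it produces a lasting hierarchy or a perpetual turnover of leaders.

In the models of Taylor (1968) and Friedkin and Johnsen (1990), stubbornness is constant and convergence follows from linear theory. In reflected appraisal models, influence is revised from one issue to the next (Jia et al., 2015). Alutto et al. (2026a) let stubbornness, interpreted as leadership, evolve together with the opinions. For initial opinions with minimum $m>0$ and maximum $M$, their convergence condition forces $\alpha/\beta>9(1-m/M)^2$. It is derived from a contraction property of the equilibrium equations. They also study the limits of infinitely fast and infinitely slow leadership, and suggest positive opinions as a setting for stronger guarantees. A later paper (Alutto et al., 2026b) regards concurrent evolution in this model as difficult to analyze and turns to a replicator equation.

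Here we study the original model at arbitrary rates and make three contributions.

First, we prove global convergence on all undirected networks, for all $\alpha,\beta>0$, when the initial opinions are positive and either $M\le2m$ or only two values occur (Theorem 4). For any ratio $M/m$ on such networks, the equilibrium is locally stable, and it is globally stable outside an explicit window of time scales. Global stability inside this window remains open for general initial opinions with $M>2m$.

Second, we show that undirectedness matters. On long directed cycles, suitable rates make the unique equilibrium unstable, however close $M/m$ is to one (Proposition 3).

Third, we show that no choice of rates guarantees convergence for all initial opinions of mixed signs. For every $\alpha,\beta>0$, suitable weighted stars with four agents have stable limit cycles or horseshoes (Theorem 9).

The convergence proof uses dissipation inequalities of the counterclockwise, or negative imaginary, type (Angeli, 2006; Ghallab and Petersen, 2022). It also uses the ground-state identity familiar from sublinear elliptic equations (Brezis and Oswald, 1986). The new ingredient is the storage function. It is glued from two envelopes of Bregman–Moreau type (Bauschke et al., 2018), each minimizing over a fictitious level of leadership. The route to chaos through a triple zero eigenvalue is due to Arneodo et al. (1985) and Ibáñez and Rodríguez (2005), and was applied to diffusive networks by Nijholt et al. (2023).

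Section 2 recalls the model and Section 3 gives the directed example. Section 4 proves the convergence theorem. Section 5 treats time scales and chaos, and Section 6 concludes.

## 2. Model Description

### 2.1 Notation

Let $W\in\mathbb R_+^{n\times n}$ be row-stochastic and let $L=I-W$. The network is *undirected* if there are $\pi_i>0$ with $\pi_iW_{ij}=\pi_jW_{ji}$ for all $i,j$. Equivalently, $W$ is obtained by normalizing the rows of a symmetric weight matrix. Self-loops are allowed and connectivity is not assumed. Given $\alpha,\beta>0$, set
$$\rho=\frac\alpha\beta,\qquad \epsilon(p)=\sqrt{\frac{\rho}{p^3}},\qquad \Upsilon(\epsilon)=\frac{\rho^{1/3}}{\rho^{1/3}+\epsilon^{2/3}} .$$
Then $\Upsilon(\epsilon(p))=p/(1+p)$. The function $\Upsilon$ is decreasing, and $\epsilon\Upsilon(\epsilon)$ is increasing.

### 2.2 Dynamics

Agent $i$ has an opinion $x_i$ and a leadership $y_i\in[0,1]$, which obey
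$$\begin{cases}\dot x_i=-(1-y_i)(Lx)_i-y_i(x_i-u_i),\\ \dot y_i=\alpha(1-y_i)x_i^2-\beta y_i(Lx)_i^2 .\end{cases}\tag{1}$$
In Alutto et al. (2026a), $u=x(0)\in[-1,1]^n$. We call $u$ the vector of initial opinions, but treat it as a parameter. Let
$$m=\min_iu_i,\qquad M=\max_iu_i,\qquad \Omega=[m,M]^n\times[0,1]^n.$$
Our convergence results allow any initial state in $\Omega$, and in particular $x(0)=u$. The symmetry $(x,u)\mapsto(-x,-u)$ reduces negative opinions to positive ones.

We use the variables
$$\sigma_i=\frac{(Lx)_i}{x_i},\qquad v_i=\frac{u_i}{x_i}-1,\qquad w_i=\frac{y_i}{1-y_i}.$$
Where they are defined, (1) reads
$$\dot x_i=(1-y_i)x_i(w_iv_i-\sigma_i),\qquad \dot y_i=\beta(1-y_i)x_i^2(\rho-w_i\sigma_i^2).\tag{2}$$
By (1), a point with no zero opinion is an equilibrium if and only if
$$\sigma_i^{*3}=\rho v_i^*,\qquad y_i^*=\frac{\rho}{\rho+\sigma_i^{*2}}\qquad\text{for all }i.\tag{3}$$

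**Lemma 1.** *The set $\Omega$ is positively invariant. If $m>0$, it contains exactly one equilibrium $(x^*,y^*)$.*

*Proof.* The quantity $\dot x_i+x_i$ is a convex combination of points of $[m,M]$, and $\dot y_i$ points inward at $0$ and $1$. Hence $\Omega$ is invariant, and Brouwer's theorem gives an equilibrium. Suppose that $x,x'$ both satisfy (3) and that $\max_j x_j/x_j'>1$ is attained at $i$. Then $\sigma_i\ge\sigma_i'$ and $v_i<v_i'$, contradicting (3). ∎

At an equilibrium satisfying (3), define
$$K=L-\operatorname{diag}(\sigma^*),\qquad \theta_i=\beta x_i^{*2}(\rho+\sigma_i^{*2}),\qquad \gamma_i=\frac{y_i^*u_i}{x_i^*}=y_i^*+(1-y_i^*)\sigma_i^* .$$

**Lemma 2.** *A number $\lambda\notin\{-\theta_1,\dots,-\theta_n\}$ is an eigenvalue of the linearization of (1) if and only if some $\zeta\ne0$ satisfies*
$$(\lambda+\gamma_i)(\lambda+\theta_i)\zeta_i+(1-y_i^*)(\lambda+3\theta_i)(K\zeta)_i=0\qquad\text{for all }i.\tag{4}$$

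*Proof.* Let $\zeta,\zeta'$ be the variations of $x,y$. The variation of $\sigma_i$ is $(K\zeta)_i/x_i^*$, so
$$(\lambda+\gamma_i)\zeta_i=\frac{x_i^*\sigma_i^*}{y_i^*}\zeta_i'-(1-y_i^*)(K\zeta)_i,\qquad(\lambda+\theta_i)\zeta_i'=-2\beta x_i^*y_i^*\sigma_i^*(K\zeta)_i .$$
Eliminate $\zeta'$ and use $\beta x_i^{*2}\sigma_i^{*2}=(1-y_i^*)\theta_i$. ∎

## 3. Illustrative Example

A unique equilibrium need not be stable, even when the agents nearly agree.

**Proposition 3.** *For any $0<m<M\le1$ there are $\alpha,\beta>0$ with the following property. On every sufficiently long directed cycle of even length, with $u_i$ alternating between $M$ and $m$, the equilibrium of Lemma 1 is unstable.*

*Proof.* Let $n=2N$ and $W_{i,i+1}=1$, with indices modulo $n$. By uniqueness, the equilibrium has period two in $i$ and does not depend on $N$. The difference $d=x_1^*-x_2^*$ satisfies
$$d^3=\rho x_1^{*2}(M-x_1^*)=\rho x_2^{*2}(x_2^*-m).$$
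As $\rho\to0$, both opinions therefore tend to $(m+M)/2$, and $d$ is of order $\rho^{1/3}$. Hence $w_i^*,\gamma_i\to0$. Choose $\beta=d^{-2}$ and $\alpha=\rho\beta$, so that $\theta_i=1+w_i^*\to1$.

Equation (4) becomes $\zeta_{i+1}/x_{i+1}^*=T_i(\lambda)\,\zeta_i/x_i^*$, where
$$T_i(\lambda)=1+\frac{(\lambda+\gamma_i)(\lambda+\theta_i)}{(1-\gamma_i)(\lambda+3\theta_i)}\;\longrightarrow\;\frac{\lambda^2+2\lambda+3}{\lambda+3}.$$
The limit has squared modulus $4/5$ at $\lambda=\mathrm i$. Fix $\rho$ so small that $T=T_1T_2$ satisfies $|T(\mathrm i)|<1$. Since $|T|\to\infty$ at infinity, $|T|=1$ somewhere in the open right half-plane. By the open mapping theorem, the image of this half-plane contains an arc of the unit circle. For all large $N$ it therefore contains an $N$th root of unity, and any preimage in the half-plane is an unstable eigenvalue. ∎

## 4. Equilibria and Stability Analysis

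On undirected networks this instability cannot occur, and a global result holds.

**Theorem 4.** *Let the network be undirected, let $\alpha,\beta>0$ and $m>0$, and put $R=M/m$. The equilibrium $(x^*,y^*)$ is locally exponentially stable. A solution in $\Omega$ converges to it unless some $x_i(t)-u_i$ changes sign at arbitrarily large times. Moreover, every solution in $\Omega$ converges to it in each of the following cases:*

*(i) $M\le2m$;*

*(ii) $u_i\in\{m,M\}$ for all $i$;*

*(iii) $8\alpha M^2R^2\le3\Upsilon(R)^3$ or $9\alpha^2\beta m^6\Upsilon(R)^2\ge2R^4$.*

The network enters the proof through the symmetry of $\operatorname{diag}(\pi)L$ and the identity
$$\mathcal B(\zeta):=\sum_i\pi_i\zeta_i(K\zeta)_i=\frac12\sum_{i,j}\pi_iW_{ij}x_i^*x_j^*\Big(\frac{\zeta_i}{x_i^*}-\frac{\zeta_j}{x_j^*}\Big)^2\ge0 ,\tag{5}$$
which follows from $(K\zeta)_i=\sum_jW_{ij}x_j^*(\zeta_i/x_i^*-\zeta_j/x_j^*)$. We look for one constant $\mu>0$ and functions $S_i(x_i,y_i)$ such that
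$$\dot S_i+(Lx)_i\dot x_i+\mu(x_i-x_i^*)(Kx)_i\le0 .\tag{6}$$
Summing with the weights $\pi_i$ then gives
$$\dot V\le-\mu\mathcal B(x),\qquad V=\sum_i\pi_i\Big(\tfrac12x_i(Lx)_i+S_i\Big).\tag{7}$$

In Sections 4.1 and 4.2 we fix an agent, drop its index, and assume $x\in[m,M]$ and $0<y<1$. Put $\xi=x^*/u$ and $\ell=(1-y^*)/y^*\ge0$. By (3),
$$v^*=\ell\sigma^*,\qquad\sigma^{*2}=\rho\ell .$$
We will choose $\mu$ and an agent-dependent number $p_0>0$ such that
$$|v|\le\epsilon(p_0)\ \text{ for all }x\in[m,M],\qquad 2\mu\xi\le y_0:=\frac{p_0}{1+p_0}.\tag{8}$$
Since $v^{*2}=\rho\ell^3$, the first condition implies $p_0\ell\le1$.

### 4.1 Storage functions

At rest, an agent with $w=p$ has $|v|=\epsilon(p)$. This gives one opinion on each side of $u$. Truncated to $[m,M]$, these opinions are
$$\hat x_-(p)=\frac{u}{\min\{u/m,\,1+\epsilon(p)\}},\qquad \hat x_+(p)=\frac{u}{\max\{u/M,\,1-\epsilon(p)\}} .$$
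Write $q=p/(1+p)$. Let $c=\frac14$ if $w\le p$ and $c=\frac12$ if $w>p$. Define
$$S^\pm(x,y)=\min_{p\ge p_0}\left\{\frac p2(u-x)^2+\frac12\int_p^\infty\epsilon(s)^2\hat x_\pm(s)^2\,ds+\frac c\beta\Big(\frac yq-1-\log\frac yq\Big)\right\}.\tag{9}$$
The expression in braces is $C^1$, and its derivative in $q$ is
$$\frac{p^2}{2q^2}\big[(u-x)^2-\epsilon(p)^2\hat x_\pm(p)^2\big]+\frac{c\,(q-y)}{\beta q^2}.\tag{10}$$
This is positive for $q$ near $1$, locally uniformly in $y<1$. Hence the minimum is attained, and $S^\pm$ is nonnegative and locally Lipschitz.

Along a solution, the derivative of $S^\pm$ may be computed at almost every time with any minimizer held fixed. Indeed, the expression with that minimizer frozen touches $S^\pm$ from above. All time derivatives below are meant almost everywhere.

**Lemma 5.** *If $\pm(x-u)\ge0$, every minimizer $p$ in (9) satisfies*
$$\text{either}\quad w\le p,\ \ p^3v^2\le\rho,\qquad\text{or}\quad w>p,\ \ p^3v^2\ge\rho .\tag{11}$$
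*Moreover, $\dot S^\pm+x\sigma\dot x=(1-y)x^2I_p$, where*
$$I_p=(\sigma-pv)(wv-\sigma)+c\Big(\frac1p-\frac1w\Big)(\rho-w\sigma^2).$$

*Proof.* The bracket in (10) has the sign of $|v|-\epsilon(p)$. Indeed, if $|v|\ge\epsilon$, the truncation has no effect and $|u-x|\ge|u-\hat x_\pm|=\epsilon\hat x_\pm$, with equality exactly when $|v|=\epsilon$. If $|v|<\epsilon$, then $|u-x|\le|u-\hat x_\pm|\le\epsilon\hat x_\pm$, and these are not both equalities.

At an interior minimizer, (10) vanishes, which gives (11). At $p=p_0$, (10) is nonnegative and the bracket is nonpositive by (8), so the first alternative holds. The formula for the derivative follows from (2) and $1/q-1/y=1/p-1/w$. ∎

An agent may cross its initial opinion, so $S^+$ and $S^-$ must be glued at $x=u$. Let $J(y)=S^+(u,y)-S^-(u,y)$, and let $p_\pm$ be minimizers for $S^\pm(u,y)$. By (10), $p_\pm>w$. Therefore
$$\beta\dot J=-\frac{\Delta}{4w}\,\dot y,\qquad\Delta:=\frac w{p_-}-\frac w{p_+}.\tag{12}$$

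**Lemma 6.** *If $m<M$, then*
$$0\le\Delta\le\min\left\{\frac{R-1}{R+1},\ \frac{\epsilon(w)}2,\ \frac{2\alpha M^2}{y_0^2},\ \frac1{\sqrt{8\alpha^2\beta m^6}}\right\}.$$

*Proof.* Since $\hat x_+>\hat x_-$, the objective for $S^+$ minus the objective for $S^-$ is strictly decreasing in $p$. Hence $p_+\ge p_-$. We may assume $p_+>p_-$, so that $p_+$ is interior.

Write $\hat x_\pm=\hat x_\pm(p_\pm)$. Since $p(q-y)=q(1-y)(p-w)$, formula (10) gives
$$q_+(1-y)(p_+-w)=2\alpha\hat x_+^2,\qquad q_-(1-y)(p_--w)\ge2\alpha\hat x_-^2 .\tag{13}$$
Put $a=w/p_-$, $b=w/p_+$ and $h(s)=\sqrt{(1-s)/s}$. As $q_+\ge q_-$, we obtain
$$h(b)/\hat x_+\le h(a)/\hat x_- .\tag{14}$$
With $\Gamma=\hat x_+/\hat x_-\in[1,R]$, this implies the first bound:
$$\Delta=a-b\le\frac1{1+h(a)^2}-\frac1{1+\Gamma^2h(a)^2}\le\frac{\Gamma-1}{\Gamma+1}.\tag{15}$$

Next, (14) gives $h(b)(1-\epsilon(p_+))\le h(a)(1+\epsilon(p_-))$, that is,
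$$h(b)-h(a)\le\epsilon(w)\big(a\sqrt{1-a}+b\sqrt{1-b}\big)\le\frac{4\,\epsilon(w)}{3\sqrt3}.$$
Since $-h'(s)=1/(2s^{3/2}\sqrt{1-s})\ge8/(3\sqrt3)$, the second bound follows.

The third follows from $\Delta\le(p_+-w)/p_+$, from (13), and from $(1-y)p_+\ge q_+\ge y_0$.

Finally, $\Delta\le\epsilon(p_-)$. This is trivial if $\epsilon(p_-)\ge1$. Otherwise it follows from (15) and $\Gamma\le(1+\epsilon(p_-))/(1-\epsilon(p_-))$. By (13), $p_-\ge2\alpha m^2$, which gives the fourth bound. ∎

### 4.2 Dissipation inequality

Define
$$\kappa=\frac{\mu\xi}{1-y},\qquad\bar w=\max\{w,2\kappa\},\qquad k=\frac\kappa{\bar w}=\min\Big\{\frac12,\frac{\mu\xi}y\Big\}.$$
If $\bar w>w$, then $y<2\mu\xi\le y_0$ by (8). Consequently,
$$\text{either}\quad\bar w=w,\qquad\text{or}\quad w<\bar w\le p_0\ \text{ and }\ \bar w\ell\le1 .\tag{16}$$
Let $B(y)$ be a primitive of $f_0/\beta$, where
$$f_0=\frac{\kappa\ell^2}2-\frac k{2w}.$$
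Since $x-x^*=-\xi x(v-v^*)$, the left side of (6) for $S=S^\pm+B$ equals $(1-y)x^2H(f_0)$, where
$$H(f)=I_p+f(\rho-w\sigma^2)-\kappa(v-v^*)(\sigma-\sigma^*).$$
The next lemma shows that this quantity is nonpositive. It also provides a margin when $x$ and $x^*$ lie on opposite sides of $u$. That margin will absorb the gluing term (12).

**Lemma 7.** *Let $p\ge p_0$ satisfy (11). For every $\sigma\in\mathbb R$:*

*(a) $H(f_0)\le0$;*

*(b) if $vv^*\le0$, then $H\big(f_0+\frac{D}{4w}\big)\le0$ whenever $-\frac32k\le D\le k(2+w\bar w\ell^2)$.*

*Proof.* Put $r=w/p$, $X=\sigma-pv$ and $Z=(w-p)v$, so that $wv-\sigma=Z-X$. By (11), replacing $\rho$ with $p^3v^2$ can only increase $I_p$. Expanding gives $I_p\le-Q$, where
$$Q=\begin{cases}\frac34X^2+\frac1{4r}(Z-rX)^2,& r\le1,\\[1mm] \frac{1+r}2X^2+\frac1{2r}Z^2,& r>1 .\end{cases}$$
By (16), $w\le\bar w\le p$ when $r\le1$, and $\bar w=w$ when $r>1$.

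(a) Using $v^*=\ell\sigma^*$ and $\sigma^{*2}=\rho\ell$, we find $H(f_0)=I_p+\frac k2E$, with
$$E=(\bar wv-\sigma)^2-(\bar wv-\sigma^*)^2-\frac{\bar w}w(w\ell\sigma-\sigma^*)^2-\frac\rho w(1-w\ell)(1-\bar w\ell).$$
The product $(1-w\ell)(1-\bar w\ell)$ is nonnegative by (16). As $k\le\frac12$, it suffices to show $E\le4Q$.

*Case $r\le1$.* The number $\bar wv-\sigma$ lies between $-X$ and $Z-X$. We have $X^2\le\frac43Q$. Writing $Z-X=(Z-rX)-(1-r)X$ and applying the Cauchy–Schwarz inequality,
$$(Z-X)^2\le\big(4r+\tfrac43(1-r)^2\big)Q\le4Q .$$

*Case $r>1$, $p\ell\le1$.* Here $\sigma^{*2}=\rho\ell\le p^2v^2$ by (11), so $|wv-\sigma^*|\ge|Z|$. Thus $E\le X^2-2XZ\le2Q$.

*Case $r>1$, $p\ell>1$.* Here $s:=w\ell>r$, and $E$ can be rewritten as
$$E=-2(\sigma-\sigma^*)(Z-X)-s(\sigma-\sigma^*)^2-(1-s)^2\sigma^2-\frac{(s\sigma-\sigma^*)^2}s .$$
Hence $E\le(Z-X)^2/s\le2(X^2+Z^2)/r\le4Q$.

(b) Changing the signs of $v,\sigma,v^*,\sigma^*$ together, we may assume $v\ge0\ge\sigma^*$. Since $H$ is affine in $f$, only the endpoints need checking. They are $f=\psi\kappa\ell^2-\phi/w$ with $(\psi,\phi)=(\frac34,0)$ or $(\frac12,\frac78k)$. Dropping the term $\kappa v\sigma^*\le0$ gives $H(f)\le H_1+H_2$, where
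$$H_1=-Q-\kappa v\sigma+\phi\Big(\sigma^2-\frac\rho w\Big),\qquad H_2=\kappa\ell\big[\sigma^*\sigma-(1-\psi)\sigma^{*2}-\psi w\ell\sigma^2\big].$$

*Case $\sigma<0$.* Here $|X|=|\sigma|+pv$, and both formulas for $Q$ give $Q\ge\frac34\sigma^2+\bar wv|\sigma|$. So $H_1\le(\phi-\frac34)\sigma^2$. Maximizing over $\sigma^*$ and using (16),
$$H_2\le k\bar w\ell\Big[\frac1{4(1-\psi)}-\psi w\ell\Big]\sigma^2\le\frac{k\sigma^2}{4(1-\psi)} .$$
At either endpoint the sum is at most $(\frac{11}8k-\frac34)\sigma^2\le0$.

*Case $\sigma\ge0$.* Here $H_2\le0$, and $H_1\le0$ if $\phi=0$. Let $\phi=\frac78k$. If $r>1$, then $Q\ge\max\{\sigma-wv,0\}^2$, so
$$H_1\le-Q+k\sigma(\sigma-wv)-\frac k8\sigma^2\le\Big(\frac{k^2}4-\frac k8\Big)\sigma^2\le0 .$$
If $r\le1$, put $P=pv$. Then $\kappa v\ge\phi rP$, and $\rho/w\ge P^2/r$ by (11). Therefore
$$H_1\le-\tfrac34(\sigma-P)^2+\phi\big(\sigma^2-rP\sigma-P^2/r\big).$$
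The last parenthesis is at most $\frac32(\sigma-P)^2$, because the discriminant condition $(3-r)^2\le9-5r\le3+2/r$ holds on $(0,1]$. Since $\phi\le\frac12$, we get $H_1\le0$. ∎

### 4.3 Proof of Theorem 4

*Local stability.* Suppose that (4) holds with $\operatorname{Re}\lambda\ge0$ and, without loss of generality, $\operatorname{Im}\lambda\ge0$. Since $\gamma_i>0$, we have $\zeta_i=0$ wherever $y_i^*=1$. By the Hermitian version of (5), the sum
$$\sum_{i:\,y_i^*<1}\frac{\pi_i|\zeta_i|^2}{1-y_i^*}\,(\lambda+\gamma_i)\,\frac{\lambda+\theta_i}{\lambda+3\theta_i}$$
is real and nonpositive. However, its nonzero terms are all positive if $\lambda$ is real, and all have argument in $(0,\pi)$ otherwise. This is a contradiction.

*From (6) to convergence.* Along any solution in $\Omega$, $\liminf y_i>0$, and once $y_i<1$ it stays below $1$. So for large times either $0<y_i<1$ or $y_i\equiv1$.

If $y_i\equiv1$, then $(Lx)_i\equiv0$ and $x_i-u_i=O(e^{-t})$. Since $\sigma_i^*(u_i-x_i^*)\ge0$, the choice $S_i=0$ satisfies (6) up to an integrable error.

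For the other agents we use storages made of $S^\pm$, $\pm J$ and $B$. These are bounded below along the solution, because $S^\pm\ge0$ and, for $y$ away from $0$, $J$ is bounded and $B'$ is bounded below.

Suppose that these storages satisfy (6) for all large times. Then (7) gives $\int^\infty\mathcal B(x)\,dt<\infty$, and uniform continuity gives $\mathcal B(x(t))\to0$. By (5), $Kx\to0$, so $\sigma\to\sigma^*$. Hence
$$\dot y_i=\beta x_i^2(\rho+\sigma_i^{*2})(y_i^*-y_i)+o(1),$$
so $y\to y^*$. Finally, $\dot x_i=\gamma_i(x_i^*-x_i)+o(1)$, so $x\to x^*$. It remains to establish (6).

*No crossings, and case (ii).* Take $\epsilon(p_0)=R$ and $\mu=\Upsilon(R)/(2R)$, which satisfy (8). If an agent eventually stays on one side of $u$, use the corresponding $S^\pm+B$. Lemmas 5 and 7(a) give (6). In case (ii) no crossing is possible. From now on assume $m<M$.

*Gluing.* In general, define the locally Lipschitz function
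$$S=B+\begin{cases}S^-,&x\le u\\S^+-J,&x\ge u\end{cases}\quad\text{if }\xi\le1,\qquad S=B+\begin{cases}S^-+J,&x\le u\\S^+,&x\ge u\end{cases}\quad\text{if }\xi>1 .$$
On the side without $J$, Lemma 7(a) applies. On the other side $vv^*\le0$. By (12) and Lemma 7(b), inequality (6) holds there provided that
$$\Delta\le\tfrac32k\quad\text{if }\xi>1,\qquad\qquad\Delta\le k(2+w\bar w\ell^2)\quad\text{if }\xi\le1 .\tag{17}$$

*Case (iii).* Keep the previous $p_0$ and $\mu$. Then $y_0=\Upsilon(R)$ and $k\ge\Upsilon(R)/(2R^2)$. The hypothesis says that one of the last two bounds in Lemma 6 is at most $3\Upsilon(R)/(4R^2)$. This gives (17).

*Case (i).* Take $\epsilon(p_0)=u/M\ge\frac12$ and $\mu=\frac14\Upsilon(\frac12)$. Then (8) holds, because
$$v\le\frac{2u}M-1\le\frac uM,\qquad-v\le1-\frac uM\le\frac uM,\qquad2\mu\xi\le\frac Mu\cdot\frac12\Upsilon\Big(\frac12\Big)\le\Upsilon\Big(\frac uM\Big).$$
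Write $\epsilon=\epsilon(w)$, so that $y=\Upsilon(\epsilon)$. Lemma 6 gives $\Delta\le\min\{\frac13,\frac\epsilon2\}$, so (17) is immediate if $k=\frac12$. Otherwise $\bar w=w$ and
$$k=\frac\xi4\,\frac{\Upsilon(1/2)}{\Upsilon(\epsilon)}\ge\frac\xi4\min\{1,2\epsilon\}.$$
This proves (17) for $\xi>1$. For $\xi\le1$ we have $v^*\in[0,1]$, $\xi=1/(1+v^*)\ge\frac12$ and $(w\ell)^2=(v^*/\epsilon)^{4/3}$. There are three ranges of $\epsilon$.

- If $\epsilon\le\frac12$, then $2k\ge\xi\epsilon\ge\epsilon/2$.
- If $\epsilon>\frac12$ and $\epsilon^{4/3}\le\frac32$, then
$$k\big(2+(w\ell)^2\big)\ge\frac{2+\frac23v^{*2}}{4(1+v^*)}\ge\frac13 .$$
- Suppose $\epsilon^{4/3}>\frac32$. Since $M\le2m$ implies $|\sigma|\le1$, equation (2) gives $w\ge0.9\rho$ for all large times. Then $\sqrt{3/2}<\epsilon^{2/3}\le\rho^{-2/3}/0.9$, which forces $\rho<1$. Consequently,
$$\frac{\Upsilon(1/2)}{\Upsilon(\epsilon)}\ge\frac{1+\sqrt{3/2}}{1+2^{-2/3}}>\frac43,$$
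and $2k\ge\frac13$.

Thus (17) holds for all large times. ∎

## 5. Time-scale Separation

Replacing $\dot y_i$ by $\tau\dot y_i$ in (1) amounts to dividing $\alpha$ and $\beta$ by $\tau$. This changes neither $\rho$ nor the equilibria.

### 5.1 Opinions of a common sign

**Corollary 8.** *Let the network be undirected and $m>0$. In cases (i) and (ii) of Theorem 4, all solutions in $\Omega$ converge to the same equilibrium for every $\tau>0$. For arbitrary $R=M/m$, they do so whenever*
$$\tau\ge\frac{8\alpha M^2R^2}{3\Upsilon(R)^3}\qquad\text{or}\qquad\tau^3\le\frac{9\alpha^2\beta m^6\Upsilon(R)^2}{2R^4}.$$

*Proof.* Apply Theorem 4 with the rates $\alpha/\tau$ and $\beta/\tau$. ∎

Both thresholds are independent of the network and of its size.

### 5.2 Opinions of both signs

Scaling all opinions by $\delta$ has the same effect as setting $\tau=\delta^{-2}$. Hence the slow-leadership regime occurs within (1) for any given rates. We use this to construct solutions that never settle.

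**Theorem 9.** *Let $\alpha,\beta>0$ be arbitrary. Each of the following holds for some undirected weighted star with four agents and self-loops, and some $u\in[-1,1]^4$ with entries of both signs.*

*(i) For a nonempty open set of $y(0)\in(0,1)^4$, the solution of (1) with $x(0)=u$ tends to an attracting nonconstant periodic orbit.*

*(ii) System (1) has a horseshoe, that is, a compact invariant set on which the flow is a suspension of the full shift on two symbols. Every solution in this set is approached exponentially by a solution with $x(0)=u$ and $y(0)\in(0,1)^4$.*

We use center manifolds, the Hopf theorem, and the persistence of hyperbolic sets under $C^1$ perturbations. We also need two published results.

- For some $c>0$, the Michelson equation $z'''+z'+z^2/2=c^2$ has an orbit homoclinic to the equilibrium $z=\sqrt2c$ (Wilczak, 2006; the proof is computer-assisted).
- Suppose that a smooth three-dimensional flow has an orbit homoclinic to a saddle-focus whose real eigenvalue exceeds, in modulus, the real part of the complex pair. Then the flow has a hyperbolic horseshoe (Shilnikov, 1965).

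*Proof.* Let $G(x,y)$ be the right side of the $y$-equation in (1). We first study the slow system
$$\dot y=G(x(y),y),\qquad x(y)=(L+\operatorname{diag}(y)W)^{-1}\operatorname{diag}(y)\,u .\tag{18}$$

*Step 1: the network.* By (3), any $x^*$ with all $x_i^*,\sigma_i^*\ne0$ gives an equilibrium, with $u_i=x_i^*(1+\sigma_i^{*3}/\rho)$ and $w_i^*=\rho/\sigma_i^{*2}$. We prescribe the equilibrium and omit the stars.

To linearize (18), replace $\lambda+\gamma_i$ by $\gamma_i$ in (4). The characteristic polynomial is then a nonzero multiple of $\det(L+\operatorname{diag}z(\lambda))\prod_i(\lambda+3\theta_i)$, where
$$z_i(\lambda)=w_i-\frac{2\theta_i(w_i+\sigma_i)}{\lambda+3\theta_i}.$$

Label the center $0$ and the leaves $1,2,3$. For a small $\eta>0$ and $\omega=(\omega_0,\omega_1,\omega_2)$ with $\omega_1,\omega_2>0$, set
$$W_{j0}=\eta\quad(j=1,2,3),\qquad W_{01}=\eta\omega_1,\quad W_{02}=\eta\omega_2,\quad W_{03}=\tfrac12,$$
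and put the remaining weight on self-loops. This network is undirected, with $\pi_0=1$ and $\pi_j=W_{0j}/\eta$.

Fix $\sigma_2<-\rho^{1/3}<\sigma_1<0$. These values are realized by $x_0=1$ and $x_j=\eta/(\eta-\sigma_j)$ for $j=1,2$. Define $\sigma_0>0$ by
$$z_0(0)+\frac12+\sum_{j=1}^2\frac{\eta\omega_jw_j}{w_j+\eta}=\eta^2\omega_0 .\tag{19}$$
This is possible because $z_0(0)=(\rho/\sigma_0^2-2\sigma_0)/3$ is a diffeomorphism from $(0,\infty)$ onto $\mathbb R$. Finally, determine $x_3$ from $\sigma_0=\sum_jW_{0j}(1-x_j)$.

At $\eta=0$ we have $\sigma_0>\frac34$ and $x_3=1-2\sigma_0<0$. Hence $\sigma_3=\eta(1-1/x_3)$ is of order $\eta$, and $u_3<0<u_0$ for small $\eta$.

*Step 2: a triple zero eigenvalue.* For each leaf,
$$\frac{z_j}{\eta+z_j}=\frac{w_j}{w_j+\eta}-\frac{r_j}{\lambda+b_j},\qquad b_j=\theta_j\frac{w_j-2\sigma_j+3\eta}{w_j+\eta},\qquad r_j=\frac{2\eta\theta_j(w_j+\sigma_j)}{(w_j+\eta)^2}.$$
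Eliminating the leaves, the characteristic polynomial is proportional to
$$(\lambda+3\theta_0)\,\chi(\lambda)\prod_{j=1}^3(\lambda+b_j),\qquad\chi=z_0+\sum_{j=1}^3W_{0j}\frac{z_j}{\eta+z_j}.\tag{20}$$

Let $\eta\to0$. For $j=1,2$,
$$b_j/\eta^2\to B_j=\beta(1+w_j)(1-2\sigma_j/w_j)>0,\qquad r_j/\eta^3\to C_j,$$
where $C_j$ has the sign of $w_j+\sigma_j$. Thus $C_1>0>C_2$. Taking $|\sigma_2|$ large ensures $B_1<B_2$. For the third leaf, $b_3\to\alpha x_3^2$, and $z_3/(\eta+z_3)=1+O(\eta^3)$ near $\lambda=0$. By (19),
$$\eta^{-2}\chi(\eta^2s)\to As+\omega_0-\frac{\omega_1C_1}{s+B_1}-\frac{\omega_2C_2}{s+B_2}=:\frac{A\,P_\omega(s)}{(s+B_1)(s+B_2)},$$
where $A=\lim z_0'(0)>0$.

By partial fractions, $\omega\mapsto P_\omega$ is an affine bijection from $\mathbb R^3$ onto the monic cubics. The residues of $s^3/((s+B_1)(s+B_2))$ at $-B_1$ and $-B_2$ are negative and positive, respectively. So $P_\omega=s^3$ at a point with $\omega_1,\omega_2>0$.

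The coefficients of the rescaled polynomial are smooth in $(\eta,\omega)$ up to $\eta=0$. By (20), one eigenvalue tends to $-\alpha x_3^2<0$. The implicit function theorem therefore gives the following for each small $\eta>0$. At some $\omega$ the other three eigenvalues vanish, and their characteristic polynomial depends locally diffeomorphically on $\omega$. The kernel is one-dimensional, since $\eta+z_j(0)\ne0$ for each leaf.

*Step 3: the quadratic term.* Keep $u$ and $W$ fixed at these values. Nearby equilibria solve $(Lx)_i=g_i(x_i)$, where $g_i(x)=(\rho x^2(u_i-x))^{1/3}$. At the prescribed equilibrium,
$$g_i'=-z_i(0),\qquad g_i''=-\frac{2(w_i+\sigma_i)^2}{9\sigma_ix_i}.$$
The leaf equations give $x_j=X_j(x_0)$, with $X_j''=\eta^2g_j''/(\eta-g_j')^3=O(\eta)$. The remaining equation is
$$\sum_{j=1}^3W_{0j}\big(x_0-X_j(x_0)\big)-g_0(x_0)=0 .$$
Its second derivative at $x_0=1$ is $-g_0''(1)+O(\eta)\ne0$. Fix a small $\eta$. The equilibrium then has multiplicity exactly two.

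On the attracting, parameter-dependent center manifold of (18), choose coordinates in which the linear part has companion form:
$$\dot\zeta_1=\zeta_2+O(|\zeta|^2),\qquad\dot\zeta_2=\zeta_3+O(|\zeta|^2),\qquad\dot\zeta_3=-c_0\zeta_1-c_1\zeta_2-c_2\zeta_3+C\zeta_1^2+\cdots .$$
The omitted terms are the other quadratic monomials and terms of higher order. Multiplicity two means that $C\ne0$, and by Step 2 the $c_l$ can take any small values.

Put $c_l=h^{3-l}\nu_l$ and $\zeta_l=h^{2+l}a_l/C$, and use the time $ht$. As $h\to0$, the vector field converges in $C^1$ on compact sets to that of
$$a'''+\nu_2a''+\nu_1a'+\nu_0a=a^2 ,\tag{21}$$
where $\nu_0,\nu_1,\nu_2$ are arbitrary.

*Step 4: cycles and horseshoes.* For $\nu_1=\nu_2=1$, the eigenvalues $\pm\mathrm i$ cross the imaginary axis transversally at $\nu_0=1$, and the third eigenvalue is $-1$. With $P(\lambda)=(\lambda+1)(\lambda^2+1)$, the cubic coefficient of the Hopf normal form is
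$$\frac{4/P(0)+2/P(2\mathrm i)}{P'(\mathrm i)} .$$
Its real part is $-9/10$. So (21) has a hyperbolic attracting cycle for $\nu_0$ slightly above $1$.

For $(\nu_0,\nu_1,\nu_2)=(\sqrt2c,1,0)$, the substitution $z=\sqrt2c-2a$ turns (21) into the Michelson equation. The equilibrium is a saddle-focus whose eigenvalues sum to zero. The two quoted results give a hyperbolic horseshoe. Each of these hyperbolic sets persists in (18) for small $h$.

*Step 5: the full system.* Replace $u$ by $\delta u$, which lies in $[-1,1]^4$ for small $\delta$, and measure opinions in units of $\delta$. The opinion equation is unchanged, and $\dot y=\delta^2G(x,y)$.

The opinion equation contracts the $\ell_\infty$ norm at rate $\min_iy_i$. By Fenichel (1979), over any compact box in $(0,1)^4$ there is an attracting, locally invariant graph. The time-rescaled vector field on this graph tends in $C^1$ to (18) as $\delta\to0$. Thus the attracting cycle, or the horseshoe, persists in (1).

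It remains to meet the constraint $x(0)=u$. Choose $b>0$, independent of $\delta$, such that $y\in[4b,1-4b]^4$ on the invariant set. Let $(\bar x,\bar y)$ be a solution in that set. For a continuous $\varphi$ with $\sup_{t\ge0}e^{bt}\|\varphi(t)\|_\infty\le b$, let $x^\varphi$ solve the opinion equation with leadership $\bar y+\varphi$ and $x^\varphi(0)=u$.

Contraction at rate $3b$ shows that $x^\varphi-\bar x$ is bounded, and Lipschitz in $\varphi$, in the same weighted norm. The constants do not depend on $\delta$. For small $\delta$, the map
$$\varphi\mapsto-\delta^2\int_t^\infty\big[G(x^\varphi,\bar y+\varphi)-G(\bar x,\bar y)\big]\,ds$$
is therefore a contraction of this ball into itself. Its fixed point gives a solution with $x(0)=u$ that approaches $(\bar x,\bar y)$ exponentially. This proves (ii). It also proves (i), because the basin of an attracting cycle is open. ∎

*Remark 10.* The horseshoe is not claimed to be an attractor. Failure of convergence for an open set of initial leadership levels is provided by part (i).

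## 6. Conclusion

On an undirected network, initial opinions of a common sign that lie within a factor of two, or take two values, determine a single long-run hierarchy. It is reached for all rates, all time scales and all initial leadership levels. Directed influence can destabilize this hierarchy. Opinions of both signs can produce cycles and chaos on undirected networks at any rates.

We have not decided whether the factor of two can be removed for all rates. By Theorem 4 and Corollary 8, an undirected counterexample with positive opinions would have to coexist with a stable equilibrium, occur at an intermediate time scale, and contain an agent who crosses their initial opinion infinitely often.
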